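\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Short Proofs of Time-Complexity Bounds for Sparse PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anikin, Gasnikov, Gornov, Kamzolov, Maximov and Nesterov showed that on a graph with $n$ vertices and degrees at most $d$, a probability vector with PageRank residual $\varepsilon$ can be found in time linear in $n$, whatever the spectral gap. This paper proves that result by expanding one square. The proof gives the deterministic bound $O(n+d/\varepsilon^2)$, which implies all three of their bounds. The same elementary inequality also yields short proofs for each of their three algorithms. In particular, their $\ell_1$ gradient descent is analysed without level sets, restarts or an outside convergence theorem. We also repair the rounding step of that method for unbounded degrees.
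\end{abstract}

\noindent\textbf{AMS Subject Classification:} 90C25, 90C47, 60J22

\section{Introduction}

We consider the problem of finding a stationary distribution of a Markov chain whose $n\times n$ transition matrix $P$ is sparse. For a random walk on the web graph this is the PageRank problem. With $A=I-P^\top$, an approximate solution is a point of the unit simplex $\Delta_1^n$ with a small residual:
\begin{equation}\label{eq:main}
\|Ax\|_p\le\varepsilon,\qquad x\in\Delta_1^n,\qquad p\in\{2,\infty\}.
\end{equation}

One family of methods treats \eqref{eq:main} as a convex program. The main result of Anikin et al.~\cite{source} is that such methods can be made to run in time linear, or nearly linear, in $n$. It is stated as three theorems, one for each of three algorithms: an $\ell_1$ gradient descent (\texttt{NL1}), a Frank--Wolfe method (\texttt{S-FW}), and a version of the Grigoriadis--Khachiyan method~\cite{gk} (\texttt{GK}). The theorem on \texttt{NL1} is the one that general theory does not give directly. The standard rate for gradient descent in a norm~\cite{ao}, applied with the $O(\sqrt n)$ bound on the radius of the initial level set, yields $O(n/\varepsilon^2)$ iterations. To do better, the proof in~\cite{source} restarts that estimate on a sequence of shrinking level sets and then adds a second phase. Other analyses of greedy two-coordinate descent give dimension-dependent sublinear rates for the function value~\cite{beck}, or need a Polyak--\L{}ojasiewicz constant~\cite{ramesh}, which here depends on $P$.

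A second family works on the residual itself and never forms a gradient. It includes the Red Light Green Light method~\cite{rlgl,dirichlet} and the \emph{hunger game} of Li and Propp~\cite{lp}. The latter repeatedly adds a unit of mass at the most negative coordinate of the residual. Li and Propp bound the coordinates of the unnormalized residual by a quantity of order $n$. They deduce an error $C/N$ after $N$ steps, where $C$ depends on the chain.

Our proofs for both families start from one fact: an average of numbers is at least the smallest of them.

\subsection{Contribution}

The results are listed below and summarized in Table~\ref{tab}.
\begin{enumerate}
\item We show in a few lines that the hunger game solves \eqref{eq:main} in time $O(n+d/\varepsilon^2)$. This proves all three complexity bounds of~\cite{source} for the problem at once. The rule is due to Li and Propp; we have not found this bound in the literature.
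\item We prove the theorem on \texttt{NL1}, for the original iteration and step size, from two inequalities and one potential function. Its non-negativity clause needs care, because the rounding lemma used in~\cite{source} is false for large $d$. We keep the original rounding for bounded column sums, and so for bounded degree. Otherwise we add a finishing step that fits in the stated time.
\item We prove the theorems on \texttt{S-FW} and \texttt{GK} directly, with their stated constants. These two proofs adapt classical arguments, which are credited where they are used.
\end{enumerate}
No lemma of~\cite{source} is used. Apart from the inequalities of Cauchy--Schwarz, Jensen and Markov, we quote only Hoeffding's lemma, and only for \texttt{GK}.

\begin{table}[ht]\footnotesize\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|p{4.1cm}|p{3.1cm}|}
\hline
\textbf{Algorithm}&\textbf{Time complexity}&\textbf{Proof in \cite{source} uses}&\textbf{Proof here uses}\\\hline
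Hunger game&$O(n+d\varepsilon^{-2})$&(not considered)&one square\\\hline
\texttt{NL1}&$O\bigl((n\log n+\varepsilon^{-2})d^2\log(2+\frac n{d^2})\bigr)$&cited descent rate, level-set radius, restarts, two phases&two inequalities, one potential\\\hline
\texttt{S-FW}&$O\bigl(n+\varepsilon^{-2}d^2\log(2+\frac n{d^2})\bigr)$&cited Frank--Wolfe rate&one square\\\hline
\texttt{GK}&$O\bigl(n+\varepsilon^{-2}d\log n\log\frac n\delta\bigr)$&conjugate functions, regret bound, Azuma's inequality, minimax theorem&one exponential moment\\\hline
\end{tabular}
\caption{The bounds and the tools behind them. The last row is for the $\ell_\infty$ residual, with failure probability $\delta$. The other rows are deterministic and for the $\ell_2$ residual.}\label{tab}
\end{table}

\subsection{Paper structure and notation}

Section~\ref{sec:hg} proves the complexity result and can be read alone. Sections~\ref{sec:nl1}--\ref{sec:gk} treat the three algorithms of~\cite{source}, and Section~\ref{sec:impl} counts the cost of their iterations. The appendices contain the rounding step and the proof for \texttt{GK}.

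Throughout, $n\ge2$ and $0<\varepsilon\le1$. The matrix $P$ is non-negative and its rows sum to one, so $|A_{ij}|\le1$. It is \emph{$d$-sparse}: every row and column has at most $d$ non-zeros. As in~\cite{source}, lists of these entries are available in advance, and elementary operations on reals have unit cost. Superscripts denote coordinates. We write $e$ for the all-ones vector, $e_i$ for the vertices of $\Delta_1^n$, and $x=x_+-x_-$ for the splitting of $x$ into its positive and negative parts.

\section{The hunger game for $d$-sparse problems}\label{sec:hg}

The following lemma holds everything we need to know about stochastic matrices, except in the rounding step.

\begin{lemma}\label{lem:min}
For every $r\in\R^n$ and every $i$,
\[
(A^\top r)^i\le r^i-\min_j r^j,\qquad \|Ae_i\|_2^2\le2 .
\]
In particular, $\min_i(A^\top r)^i\le0$.
\end{lemma}
\begin{proof}
We have $(A^\top r)^i=r^i-\sum_jP_{ij}r^j$, and the sum is an average of the $r^j$. Also $\|Ae_i\|_2^2=1-2P_{ii}+\sum_jP_{ij}^2\le2$.
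\end{proof}

The algorithm is the rule of~\cite{lp}, except that residuals are compared by their integer parts. This removes the need for a heap.

\begin{algo}[hunger game]\label{alg:hg}
Take $z_1\in\Delta_1^n$ and $N=\lceil4/\varepsilon^2\rceil$. For $k=1,\dots,N-1$, put $r_k=Az_k$, choose $i$ minimizing $\lfloor r_k^i\rfloor$, and set $z_{k+1}=z_k+e_i$. Return $x=z_N/N$.
\end{algo}

\begin{theorem}\label{thm:hg}
Algorithm~\ref{alg:hg} returns $x\in\Delta_1^n$ with $\|Ax\|_\infty\le\|Ax\|_2\le\varepsilon$. From a vertex $z_1$, its running time is
\[
T=O\bigl(n+d/\varepsilon^2\bigr).
\]
Any other starting point adds $O(nd)$.
\end{theorem}
\begin{proof}
Clearly $z_N\ge0$ and $e^\top z_N=N$. The chosen index satisfies $r_k^i\le\min_jr_k^j+1$, so Lemma~\ref{lem:min} gives
\begin{equation}\label{eq:square}
\|r_{k+1}\|_2^2=\|r_k\|_2^2+2(A^\top r_k)^i+\|Ae_i\|_2^2\le\|r_k\|_2^2+4 .
\end{equation}
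By convexity $\|r_1\|_2^2\le2$. Hence $\|Ax\|_2^2=\|r_N\|_2^2/N^2\le4/N\le\varepsilon^2$.

For each integer $b\in[-N,N]$, keep a doubly linked list of the indices $j$ with $\lfloor r_k^j\rfloor=b$. Computing $r_1$ takes $O(n)$ time from a vertex and $O(nd)$ in general. Building the lists takes $O(n+N)$. A step changes at most $d+1$ coordinates of $r_k$, each by at most one. So at most $d+1$ indices change lists, and the position of the lowest non-empty list moves by at most one. A step therefore costs $O(d)$.
\end{proof}

\textit{Discussion.} Expanding the square as in \eqref{eq:square} is the perceptron argument of Novikoff~\cite{novikoff}, and the lists are Dial's buckets~\cite{dial}. The gain comes from Lemma~\ref{lem:min}. It locates a good coordinate of the gradient $A^\top r_k$ by looking at $r_k$ alone, which saves a factor of $d$ over \texttt{S-FW}. Only the rows of $P$ have to be sparse.

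\section{$\ell_1$-Gradient descent without restarts}\label{sec:nl1}

Fix $\gamma>0$. On the hyperplane $e^\top x=1$, the \texttt{NL1} method minimizes
\[
f_\gamma(x)=\tfrac12\|Ax\|_2^2+\tfrac\gamma2\|x_-\|_2^2,
\qquad\text{with gradient}\qquad g=A^\top Ax-\gamma x_- .
\]
Let $i_+\in\argmax_ig^i$, $i_-\in\argmin_ig^i$ and $D=g^{i_+}-g^{i_-}$. The step of the method, with the sign and size derived in \cite[Section~2]{source}, is
\begin{equation}\label{eq:step}
x'=x+t(e_{i_-}-e_{i_+}),\qquad t=\frac{D}{4(1+\gamma)} .
\end{equation}

\begin{lemma}\label{lem:two}
Let $e^\top x=1$, $f=f_\gamma(x)$ and $\kappa=3\gamma/(16(1+\gamma)^2)$. Then
\[
f-f_\gamma(x')\ge\kappa D^2,\qquad D^2\ge\frac{2f^2}{1+2nf/\gamma}.
\]
\end{lemma}
\begin{proof}
Put $h=x'-x$. Then $\|h\|_2^2\le2t^2$, and $\|Ah\|_2^2\le8t^2$ by Lemma~\ref{lem:min}. The function $s\mapsto s_-^2/2$ has a $1$-Lipschitz derivative, so
\[
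f_\gamma(x')\le f+g^\top h+\tfrac12\|Ah\|_2^2+\tfrac\gamma2\|h\|_2^2\le f-tD+(4+\gamma)t^2=f-\kappa D^2 .
\]
Next, $g\le A^\top(Ax)$ coordinatewise, so $g^{i_-}\le0$ by Lemma~\ref{lem:min}. The coordinates of $g-g^{i_-}e$ lie in $[0,D]$. Therefore
\[
2f=g^\top x\le(g-g^{i_-}e)^\top x\le D\|x_+\|_1=D\,(1+\|x_-\|_1).
\]
Square this, and use $(1+s)^2\le2(1+s^2)$ and $\|x_-\|_1^2\le n\|x_-\|_2^2\le2nf/\gamma$.
\end{proof}

\begin{algo}[\texttt{NL1}]\label{alg:nl1}
Start from a vertex $x_0$ of $\Delta_1^n$. While $f_\gamma(x_k)>\varepsilon^2$, obtain $x_{k+1}$ from $x_k$ by \eqref{eq:step}.
\end{algo}

\begin{theorem}[{cf.\ \cite[Theorem 2.2]{source}}]\label{thm:nl1}
For every constant $\gamma>0$, Algorithm~\ref{alg:nl1} stops after
\[
N\le\frac1{2\kappa}\Bigl(\frac1{\varepsilon^2}+\frac{2n}\gamma\ln\frac1{\varepsilon^2}\Bigr)=O\Bigl(n\log n+\frac1{\varepsilon^2}\Bigr)
\]
steps, at a point $x$ with $e^\top x=1$ and $f_\gamma(x)\le\varepsilon^2$. Its running time is
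\begin{equation}\label{eq:time}
T=O\Bigl(nd^2\log(2+n/d^2)\log n+\frac{d^2\log(2+n/d^2)}{\varepsilon^2}\Bigr).
\end{equation}
With the rounding of Appendix~\ref{app:round}, the output also satisfies $x\ge0$, and \eqref{eq:time} still holds.
\end{theorem}
\begin{proof}
Write $f_k=f_\gamma(x_k)$, a non-increasing sequence. For $s>0$ let
\[
\Phi(s)=\frac1s+\frac{2n}\gamma\ln\frac1s,\qquad\text{so that}\qquad-\Phi'(s)=\frac{1+2ns/\gamma}{s^2}.
\]
This function is convex and decreasing. If $f_{k+1}>0$, Lemma~\ref{lem:two} gives
\[
\Phi(f_{k+1})-\Phi(f_k)\ge-\Phi'(f_k)\,(f_k-f_{k+1})\ge2\kappa .
\]
Suppose $f_k>\varepsilon^2$. Lemma~\ref{lem:min} gives $f_0\le1$, so $\Phi(f_0)\ge1\ge2\kappa$, and hence $2\kappa(k+1)\le\Phi(f_k)<\Phi(\varepsilon^2)$. Thus $N\le\Phi(\varepsilon^2)/(2\kappa)$. The second form of the bound follows from
\[
n\ln\varepsilon^{-2}=n\ln n+n\ln\frac1{n\varepsilon^2}\le n\ln n+\varepsilon^{-2}.
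\]
By Section~\ref{sec:impl}, the set-up costs $O(n+d^2)$ and a step costs $O(d^2\log(2+n/d^2))$. This gives \eqref{eq:time}. The last claim is proved in Appendix~\ref{app:round}.
\end{proof}

\textit{Discussion.} Integrating a gradient inequality to get a potential is standard in the Kurdyka--\L{}ojasiewicz literature; see~\cite{fgp}. What is specific here is the second inequality of Lemma~\ref{lem:two}. It comes from the identity $g^\top x=2f$ and does not refer to a minimizer. The two terms of $\Phi$ do the work of the two phases in~\cite{source}.

\section{Frank--Wolfe algorithm with integer weights}\label{sec:fw}

After rescaling, \texttt{S-FW} adds $k$ units of mass to one coordinate at step $k$, so the computation \eqref{eq:square} applies again.

\begin{algo}[\texttt{S-FW}]\label{alg:fw}
Start from a vertex $x_1$. For $k\ge1$, choose $i_k\in\argmin_i(A^\top Ax_k)^i$ and set $x_{k+1}=\frac{k-1}{k+1}x_k+\frac2{k+1}e_{i_k}$.
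\end{algo}

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{source}}]\label{thm:fw}
After $N=\lceil8/\varepsilon^2\rceil\le32/\varepsilon^2$ steps, Algorithm~\ref{alg:fw} has $x_{N+1}\in\Delta_1^n$ and $\|Ax_{N+1}\|_2\le\varepsilon$. The running time is $O(n+\varepsilon^{-2}d^2\log(2+n/d^2))$.
\end{theorem}
\begin{proof}
Put $z_k=\frac{k(k+1)}2x_{k+1}$, so that $z_0=0$ and $z_k=z_{k-1}+ke_{i_k}$. By Lemma~\ref{lem:min} and the choice of $i_k$,
\[
\|Az_k\|_2^2=\|Az_{k-1}\|_2^2+2k(A^\top Az_{k-1})^{i_k}+k^2\|Ae_{i_k}\|_2^2\le\|Az_{k-1}\|_2^2+2k^2 .
\]
Hence $\|Az_N\|_2^2\le2N^3$ and $\|Ax_{N+1}\|_2^2\le8/N$. Section~\ref{sec:impl} gives the cost of a step.
\end{proof}

\textit{Discussion.} This is the perceptron argument with weights. The view of Frank--Wolfe iterates as averages of greedily chosen vertices is also familiar from herding~\cite{blo}.

\section{Saddle point setup without regret bounds}\label{sec:gk}

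Let $B\in[-1,1]^{2n\times n}$ consist of $A$ stacked on $-A$, so that $\|Ax\|_\infty=\max_i(Bx)^i$. In \texttt{GK}, two players sample rows and columns of $B$ with exponential weights. We write the method of~\cite{source} in terms of the counts $X_k\in\R^n$ and $Y_k\in\R^{2n}$ of their past moves.

\begin{algo}[\texttt{GK}]\label{alg:gk}
Put $X_0=0$, $Y_0=0$, $\gamma_x=\sqrt{2\ln(n)/N}$ and $\gamma_y=\sqrt{2\ln(2n)/N}$. For $k=0,\dots,N-1$, draw $i\sim\pi$ and $j\sim p$ independently, where
\[
\pi^i\propto\exp\bigl(\gamma_y(BX_k)^i\bigr),\qquad p^j\propto\exp\bigl(-\gamma_x(B^\top Y_k)^j\bigr),
\]
and set $X_{k+1}=X_k+e_j$, $Y_{k+1}=Y_k+e_i$. Return $\bar x=X_N/N$.
\end{algo}

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{source}}]\label{thm:gk}
Let $0<\delta<1$ and $N\ge4\varepsilon^{-2}\bigl(\ln(2n)+\ln n+16\ln(1/\delta)\bigr)$. Then $\|A\bar x\|_\infty\le\varepsilon$ with probability at least $1-\delta$. For the least such $N$, the running time is $O(n+\varepsilon^{-2}d\log n\log(n/\delta))$.
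\end{theorem}

Appendix~\ref{app:gk} gives the proof.

\textit{Discussion.} The proof follows both players with a single potential, in which their expected payoffs cancel. This idea is due to Grigoriadis and Khachiyan~\cite{gk}; see~\cite{ky,emmr} for its two-player form. We add two applications of Jensen's inequality, which handle the unequal step sizes and the constants prescribed in~\cite{source}. Lemma~\ref{lem:min} replaces the minimax theorem.

\section{Implementation details}\label{sec:impl}

One binary tree replaces the list of heaps used in~\cite{source}. Store a vector of length $n$ at the leaves of a binary tree of depth $\lceil\log_2n\rceil$. Each node records the sum, the minimum and the maximum of the leaves below it, together with where the extremes occur. The tree is built in $O(n)$ time. When at most $m$ leaves change, we recompute their ancestors level by level. At depth $\ell$ there are at most $\min(2^\ell,m)$ of them, so the cost is
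\[
O\Bigl(m+\sum_{\ell\le\lceil\log_2n\rceil}\min(2^\ell,m)\Bigr)=O\bigl(m\log(2+n/m)\bigr).
\]
\begin{enumerate}
\item For \texttt{NL1}, maintain $x$, $Ax$, $\|Ax\|_2^2$, $\|x_-\|_2^2$ and a tree on $g$. A step changes two coordinates of $x$, hence $O(d)$ coordinates of $Ax$ and $O(d^2)$ of $g$. These changes are computed in $O(d^2)$ time. So a step costs $O(d^2\log(2+n/d^2))$. The set-up at a vertex costs $O(n+d^2)$.
\item For \texttt{S-FW}, maintain $z_k$, $Az_k$ and a tree on $A^\top Az_k$, at the same cost. Finding $i_1$ and rescaling the output take $O(n+d^2)$ time.
\item For \texttt{GK}, keep the unnormalized weights of $\pi$ and $p$ in two trees. A sample is drawn by walking down from the root, choosing each child in proportion to its sum. A step changes $O(d)$ weights, so it costs $O(d\log n)$.
\end{enumerate}

\section{Conclusion}

The linear-time solvability of sparse PageRank follows from Lemma~\ref{lem:min} and the single expansion \eqref{eq:square}, with a better bound than in~\cite{source}. The same lemma gives short proofs for \texttt{NL1}, \texttt{S-FW} and \texttt{GK}. We do not know whether \texttt{NL1} followed only by clipping meets \eqref{eq:time} when the column sums of $P$ are unbounded. The example in Appendix~\ref{app:round} shows that the argument of~\cite{source} does not settle this either.

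\begin{thebibliography}{99}\small
\bibitem{ao} Z. Allen-Zhu and L. Orecchia, \emph{Linear coupling: An ultimate unification of gradient and mirror descent}, arXiv:1407.1537.
\bibitem{source} A. Anikin, A. Gasnikov, A. Gornov, D. Kamzolov, Y. Maximov and Y. Nesterov, \emph{Efficient numerical methods to solve sparse linear equations with application to PageRank}, Optim. Methods Softw. 37 (2022), 907--935; arXiv:1508.07607.
\bibitem{rlgl} K. Avrachenkov, P. Brown and N. Litvak, \emph{Red Light Green Light method for solving large Markov chains}, J. Sci. Comput. 93 (2022), article 18.
\bibitem{dirichlet} K. Avrachenkov, L. Gregoris and N. Litvak, \emph{Computing stationary distribution via Dirichlet-energy minimization by coordinate descent}, arXiv:2603.06391.
\bibitem{blo} F. Bach, S. Lacoste-Julien and G. Obozinski, \emph{On the equivalence between herding and conditional gradient algorithms}, Proc. ICML, 2012.
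\bibitem{beck} A. Beck, \emph{The 2-coordinate descent method for solving double-sided simplex constrained minimization problems}, J. Optim. Theory Appl. 162 (2014), 892--919.
\bibitem{dial} R. B. Dial, \emph{Algorithm 360: Shortest-path forest with topological ordering}, Comm. ACM 12 (1969), 632--633.
\bibitem{emmr} K. Elbassioni, K. Makino, K. Mehlhorn and F. Ramezani, \emph{On randomized fictitious play for approximating saddle points over convex sets}, arXiv:1301.5290.
\bibitem{fgp} P. Frankel, G. Garrigos and J. Peypouquet, \emph{Splitting methods with variable metric for K\L{} functions and general convergence rates}, arXiv:1405.1357.
\bibitem{gk} M. D. Grigoriadis and L. G. Khachiyan, \emph{A sublinear-time randomized approximation algorithm for matrix games}, Oper. Res. Lett. 18 (1995), 53--58.
\bibitem{hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963), 13--30.
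\bibitem{ky} C. Koufogiannakis and N. E. Young, \emph{A nearly linear-time PTAS for explicit fractional packing and covering linear programs}, arXiv:0801.1987.
\bibitem{lp} R. Li and J. Propp, \emph{A greedy chip-firing game}, arXiv:2102.00346.
\bibitem{novikoff} A. B. J. Novikoff, \emph{On convergence proofs on perceptrons}, Proc. Symp. Mathematical Theory of Automata 12 (1962), 615--622.
\bibitem{ramesh} A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington and J. She, \emph{Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm}, arXiv:2307.01169.
\end{thebibliography}

\appendix
\section{Deferred Proofs for Section~\ref{sec:nl1}}\label{app:round}

The step \eqref{eq:step} does not enforce $x\ge0$. As in~\cite{source}, we \emph{clip} the last iterate $x$ to $\hat x=x_+/\|x_+\|_1\in\Delta_1^n$.

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:nl1}]
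Let $c\in[1,d]$ be the largest column sum of $P$. By Cauchy--Schwarz, $\|P^\top v\|_2^2\le\sum_jc\sum_iP_{ij}(v^i)^2=c\|v\|_2^2$. Since $\|x_+\|_1\ge1$ and $x_+=x+x_-$, we get $\|A\hat x\|_2\le\|Ax\|_2+2\sqrt c\,\|x_-\|_2$. Applying Cauchy--Schwarz again,
\begin{equation}\label{eq:clip}
f_\gamma(\hat x)=\tfrac12\|A\hat x\|_2^2\le(1+4c/\gamma)\,f_\gamma(x).
\end{equation}
If $c=O(1)$, run Algorithm~\ref{alg:nl1} with threshold $\varepsilon^2/(1+4c/\gamma)$ and return $\hat x$. This changes only the constant in \eqref{eq:time}. For arbitrary $c$, keep the threshold $\varepsilon^2$ and finish with Algorithm~\ref{alg:hg} from $z_1=\hat x$. By Theorem~\ref{thm:hg}, which needs no accuracy from $\hat x$, the result lies in $\Delta_1^n$ and has $f_\gamma\le\varepsilon^2/2$. The extra time $O(nd+d/\varepsilon^2)$ is within \eqref{eq:time}.
\end{proof}

Lemma~A.1 of~\cite{source} asserts \eqref{eq:clip} with a factor depending on $\gamma$ alone. Its proof bounds the operator norm of $A$ by eigenvalues, which is not valid for non-normal matrices. In fact a factor of order $c$ is necessary. Take states $0,1,\dots,2m$, each moving to state $0$, so that $c=d=2m+1$. Let
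\[
x=e_0+\frac1m\sum_{i=1}^m(e_i-e_{m+i}).
\]
Then $e^\top x=1$ and $f_\gamma(x)=(1+\gamma/2)/m$. But $(A\hat x)^0=-1/2$, so $f_\gamma(\hat x)\ge1/8$.

\section{Deferred Proofs for Section~\ref{sec:gk}}\label{app:gk}

We use Hoeffding's lemma~\cite{hoeffding}: if a random variable $Z$ takes values in $[-1,1]$, then $\E\exp(aZ)\le\exp(a\E Z+a^2/2)$ for every real $a$.

\begin{proof}[Proof of Theorem~\ref{thm:gk}]
Let $G=\gamma_x+\gamma_y$. Since $NG^2\le2N(\gamma_x^2+\gamma_y^2)=4\ln n+4\ln(2n)$, the hypothesis gives $N(\varepsilon^2-G^2)\ge64\ln(1/\delta)$. Hence
\begin{equation}\label{eq:slack}
G\le\varepsilon,\qquad N\varepsilon(\varepsilon-G)\ge32\ln(1/\delta).
\end{equation}
Define
\[
U_k=\frac1{\gamma_y}\ln\sum_i\exp\bigl(\gamma_y(BX_k)^i\bigr),\qquad
V_k=\frac1{\gamma_x}\ln\sum_j\exp\bigl(-\gamma_x(B^\top Y_k)^j\bigr).
\]
Then $U_0+V_0=NG/2$ and $U_N\ge N\|A\bar x\|_\infty$. The vector $B^\top Y_N$ has the form $A^\top r$, so it has a non-positive coordinate by Lemma~\ref{lem:min}. Thus $V_N\ge0$.

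Put $a=\varepsilon\gamma_y/G$, $b=\varepsilon\gamma_x/G$ and $\lambda=\varepsilon/3$. Then $a+b=\varepsilon$, $a\ge\gamma_y$ and $b\ge\gamma_x$. Also $a\ge b\ge\lambda$, because $\gamma_x\le\gamma_y\le\sqrt2\,\gamma_x$.

Condition on $(X_k,Y_k)$ and let $\mu=\pi^\top Bp$. The increment $u=U_{k+1}-U_k$ depends only on the draw $j$, through $\exp(\gamma_yu)=\sum_i\pi^i\exp(\gamma_yB_{ij})$. Apply Jensen's inequality with the powers $a/\lambda$ and $a/\gamma_y$, and then Hoeffding's lemma:
\[
\bigl(\E\exp(\lambda u)\bigr)^{a/\lambda}\le\E\exp(au)\le\sum_{i,j}\pi^ip^j\exp(aB_{ij})\le\exp(a\mu+a^2/2).
\]
So $\E\exp(\lambda u)\le\exp(\lambda(\mu+a/2))$. In the same way, $v=V_{k+1}-V_k$ depends only on the draw $i$, and $\E\exp(\lambda v)\le\exp(\lambda(-\mu+b/2))$. The draws are independent, so $\E\exp(\lambda(u+v))\le\exp(\lambda\varepsilon/2)$.

Iterating over $k$ gives
\[
\E\exp\bigl(\lambda N\|A\bar x\|_\infty\bigr)\le\E\exp\bigl(\lambda(U_N+V_N)\bigr)\le\exp\bigl(\lambda N(G+\varepsilon)/2\bigr).
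\]
By Markov's inequality and \eqref{eq:slack},
\[
\mathbb P\bigl(\|A\bar x\|_\infty>\varepsilon\bigr)\le\exp\bigl(-N\varepsilon(\varepsilon-G)/6\bigr)\le\delta .
\]
The least admissible $N$ is $O(\varepsilon^{-2}\log(n/\delta))$. By Section~\ref{sec:impl}, the set-up costs $O(n)$ and each step costs $O(d\log n)$.
\end{proof}

\end{document}
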